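# Output Perturbation with Bounded State

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private statistical database can answer far more count queries than independent noise allows, provided that it remembers something about earlier queries. We determine how much it must remember. Consider a table of $n$ tuples from a data space of $N\ge n$ points, and $m$ adaptively chosen count queries with arbitrary predicates, each to be answered with error at most $E$. The table and a random seed can be read for free. Only the writable state kept between queries is charged.

For $\sqrt n\le E\le c\min\{n,\sqrt N\}$ and $m\ge CE^2$, where $c,C$ are absolute constants, we prove that
$$\Omega\Big(\frac{Nn^2}{E^4}+\frac{\sqrt{Nn^3}}{E^2}\Big)$$
bits are necessary, up to one additive bit. The bound is unconditional, and holds even for $(1,c/n)$-differential privacy. Conversely, we give a database with pure $\epsilon$-differential privacy whose state exceeds the bound by a factor of at most $\Lambda=2^{O(\sqrt{\log m})}(\epsilon^{-1}\log N)^{O(1)}$, for all $\Lambda\sqrt n\le E\le n$. No state is needed when $m\le E^2/\Lambda$. We also prove a lower bound for range queries on many binary attributes.

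## 1. INTRODUCTION

Suppose that a table $T$ records, for each of $n$ people, one value from a large set $\Omega$ of $N$ possibilities, such as a web page that the person visited. Analysts submit queries of the form

> SELECT COUNT(\*) FROM $T$ WHERE *Page* IN (…)

and may choose each list after seeing the earlier answers. A statistical database perturbs the answers to ensure differential privacy [4].

If each answer receives independent noise, the error after $m$ queries is about $\sqrt m$. Hence a database that promises error $E$ must close after about $E^2$ queries. To stay open, it can coordinate its answers. Private multiplicative weights [9], for example, keeps a weight for every point of $\Omega$, synthesizes most answers from the weights, and attains error $\tilde O(\sqrt n)$ on any polynomial number of queries. The price is a state as large as the data space.

### 1.1 Motivation

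Xiao and Tao [20] met this price in an early system for range count queries. They observed that a counter for every point of $\Omega$ is impractical, replaced the counters by a histogram of bounded size, and measured how the number of answerable queries grows with that size. Their query relaxation, which keeps the database running after its privacy budget is spent, also relies on stored queries. Their work thus raises a question that does not depend on their particular design:

*With $\theta$ bits of state, how many queries can a private database answer, and how accurately?*

To our knowledge, only the two extremes were understood. Stateless mechanisms can answer at most $\tilde O(n^2)$ arbitrary queries with nontrivial accuracy [6], while $\tilde O(N)$ bits suffice for private multiplicative weights. It remained conceivable that a small sketch of the past could replace the weights. Computational hardness results [19] do not exclude this, because they restrict time and not memory.

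### 1.2 Contributions

We answer the question, up to the factor $\Lambda$, for errors between roughly $\sqrt n$ and $\min\{n,\sqrt N\}$. The answer is governed by
$$\Phi(E)=\frac{Nn^2}{E^4}+\frac{\sqrt{Nn^3}}{E^2}.$$
Up to $E^2/\Lambda$ queries need no state. From $O(E^2)$ queries on, $\Omega(\Phi(E))$ bits are necessary (Theorem 2), and $\Lambda\Phi(E)$ bits are sufficient (Theorem 4). For constant $\epsilon$ and polynomial $m$, the factor $\Lambda$ is $n^{o(1)}\,\mathrm{polylog}\,N$. Table 1 lists three cases.

| Error | Table size | State, up to a factor $\Lambda^{O(1)}$ |
|---|---|---|
| about $\sqrt n$ | $n\ll N$ | $N$ |
| a small constant times $n$ | $n\le N^{1/3}$ | $N/n^2$ |
| a small constant times $n$ | $N^{1/3}\le n\le \sqrt N$ | $\sqrt{N/n}$ |

*Table 1: The state needed beyond $O(E^2)$ queries*

Thus the weight per point kept by private multiplicative weights is essentially unavoidable at its level of accuracy. Solving $\theta=\Phi(E)$ shows how accuracy degrades with less state. In the range covered by both theorems, $\theta$ bits buy an error of about
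$$\sqrt n\cdot\Big(\frac N\theta\Big)^{1/4}\cdot\max\Big\{1,\frac n\theta\Big\}^{1/4}.$$

For range queries on $d$ binary attributes, we show that $O(n^2)$ queries with error $c2^{-k}n$ require $\Omega(d/(kn^{2/k}))$ bits, provided that $C2^k\le n\le d/(2k)$ (Theorem 3).

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 presents the matching database. Section 5 discusses earlier work and the ideas taken from it. Section 6 concludes.

## 2. PRELIMINARIES

A table is a sequence $T=(t_1,\dots,t_n)$ of points of $\Omega$, where $|\Omega|=N$. Two tables are *siblings* if they differ in one tuple. A count query is a function $q:\Omega\to\{0,1\}$, and its result is $q(T)=\sum_i q(t_i)$.

DEFINITION 1 (BOUNDED STATE). A database with $\theta$ bits of state draws a *seed* $\omega$ from an arbitrary distribution that does not depend on $T$. Starting from a fixed state $S_0$, it handles the $t$-th query $q_t$ by computing
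$$(a_t,S_t)=F_t(T,\omega,S_{t-1},q_t),\qquad S_t\in\{0,1\}^\theta,$$
and returning $a_t$. The functions $F_t$ are arbitrary. □

The table, the seed, the clock, and all work done within one query are free. The state is hidden from the analyst and may depend on $T$ in any way.

DEFINITION 2 (PRIVACY / ERROR). An *analyst* chooses each query from its own coins and the earlier answers, which together form its *view*. A database is *$(\epsilon,\delta)$-differentially private* if, for every analyst, all siblings $T,T'$ and every event $\mathcal A$ on views,
$$\Pr_T[\mathcal A]\le e^\epsilon\Pr_{T'}[\mathcal A]+\delta .$$
When $\delta=0$, it is *$\epsilon$-differentially private*. It *answers $m$ queries with error $E$* if, for every table and analyst, with probability at least $0.99$, $|a_t-q_t(T)|\le E$ for all $t\le m$. □

For distributions $P,Q$, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric, and that $H^2(P,Q)\le \mathrm{KL}(P\|Q)$. Since $dQ\le 2\,dP+2(\sqrt{dP}-\sqrt{dQ})^2$, every function $F$ with values in $[0,\sigma]$ satisfies
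$$\mathbb E_QF\le 2\,\mathbb E_PF+2\sigma H^2(P,Q).\tag{1}$$

Section 4 uses a result on prediction with experts. In each of $J$ rounds, a learner names one of $N'$ experts and then sees a loss in $\{0,1\}$ for every expert. Its *regret* is its total loss minus that of the best expert.

THEOREM 1 ([13, Theorem 1.1]). *For sufficiently large $N',J$, and $\mathrm{polylog}(N'J)\le S\le N'$, there is a learner using space $S$ that, on every loss sequence fixed in advance, has regret $\tilde O(\sqrt{N'J/S})$ with probability $1-(N'J)^{-\omega(1)}$.*

We use it in the following form. There is $\kappa=\mathrm{polylog}(N'J)$ such that, if $J\ge\kappa/\gamma^2$, then $\kappa(1+N'/(\gamma^2J))$ bits give regret at most $\gamma J$ with probability at least $1-\gamma$. When the required $S$ exceeds $N'$, ordinary multiplicative weights gives the same guarantee.

## 3. LIMITATION OF SMALL STATES

THEOREM 2. *There are absolute constants $c,C>0$ with the following property. Let $\sqrt n\le E\le c\min\{n,\sqrt N\}$, $m\ge CE^2$ and $\delta\le c/n$. Every $(1,\delta)$-differentially private database that answers $m$ queries with error $E$ has $\theta+1\ge c\,\Phi(E)$.*

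The analyst asks random queries that are slightly biased on the tuples of $T$ and on a set of decoys. Accurate answers must depend on the biased points. By privacy, they must depend on a tuple almost as much after that tuple is removed from the table. The database then has to find the tuple from the queries alone, which a small state cannot do often enough.

### 3.1 The Attack

In this section a query is written as a sign vector $q\in\{\pm1\}^\Omega$. The analyst submits the predicate $q(x)=+1$. From the answer $a$, it obtains the estimate $2a-n$ of $\sum_iq(t_i)$. Set
$$\mu=\frac{300E}{n},\qquad m_0=\lceil(100\mu n)^2\rceil .$$
For an integer $1\le M\le m_0$, to be chosen later, set
$$R=\lceil m_0/M\rceil,\qquad \sigma=1000\sqrt M,\qquad \Delta=\frac{M}{\mu n}.$$
For suitable $c$ and $C$, we have $\mu\le1/2$, $2\le n\le N/2$, $\mu n\le\sqrt N/16000$ and $RM\le 2m_0\le m$.

Let $T$ consist of $n$ distinct, uniformly random points. Every other point joins the set $W$ of *decoys* independently with probability $\rho=n/N$. The analyst is told only the set $T\cup W$.

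The attack has $R$ *epochs* of $M$ rounds. At the start of an epoch, the analyst draws $j$ uniformly from $\{1,\dots,N\}$, and then a uniformly random $j$-subset $L$ of $\Omega$. It *plants* the points of $U=(T\cup W)\cap L$. Each planted point starts the epoch *active*, with score 0. A round has three steps.

1. Draw $p$ uniformly from $[-1,1]$. Draw $q$ with density $\prod_{x\text{ active}}(1+\mu p\,q(x))$ relative to the uniform distribution.
2. Ask $q$. Clip $(2a-n)/(\mu n)$ to $[-1,1]$, and draw a sign $b$ with that mean.
3. To the score of every active $x$, add
$$z(x)=\frac{1-p^2}{1-\mu^2p^2}\;b\,\big(q(x)-\mu p\big).$$
If the score now exceeds $\sigma$ in absolute value, *suspend* $x$: it is inactive for the rest of the epoch.

Let $Z_e(x)$ be the final score of $x$ in epoch $e$, or 0 if $x$ is not planted. Let $Z(x)=\sum_eZ_e(x)$. Always $|Z_e(x)|\le\sigma+2$.

DEFINITION 3 (INFLUENCE). Condition on the table, the seed, and everything before a round. The *influence* of a point $x$ in that round is $v(x)=\mathbb E[(1-p^2)\,b\,q(x)]$, where the factor of $x$, if present, is deleted from the density in step 1. □

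Thus $v(x)$ does not depend on whether $x$ is currently active.

LEMMA 1. *In every round, under the conditioning of Definition 3:*

1. *an active $x$ has $\mathbb E\,z(x)=v(x)$ and $\mathbb E\,z(x)^2\le1$;*
2. $\sum_{x\text{ active}}v(x)=(2/\mu)\,\mathbb E[pb]$;
3. $\sum_{x\text{ not active}}v(x)^2\le1$.

*Moreover, suppose that the database is built on $T$, and let $A$ be the number of active points of $T$. Then, without conditioning,*
$$\mathbb E[pb]\ge\frac{\mathbb E A}{3n}-0.03.\tag{2}$$

PROOF. The first claim follows from $(q(x)-\mu p)(1+\mu p\,q(x))=(1-\mu^2p^2)q(x)$ and $\mathbb E(q(x)-\mu p)^2\le1$.

For the second, let $g(p)=\mathbb E[b\mid p]$. Differentiating the density shows that $\sum_{x\text{ active}}v(x)=\mathbb E[(1-p^2)g'(p)]/\mu$. Integration by parts turns this into $2\,\mathbb E[p\,g(p)]/\mu$.

Given $p$, the signs of the inactive points are orthonormal. The third claim follows from the inequalities of Bessel and Jensen.

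Finally, given $p$ and $A$, the sum $\sum_iq(t_i)$ has mean $\mu pA$ and variance at most $n$. The clipped value in step 2 therefore differs from $pA/n$, in expectation, by at most
$$\frac{2E+\sqrt n}{\mu n}+2\cdot0.01\le0.03.$$
Since $p$ is independent of $A$ and $\mathbb Ep^2=1/3$, (2) follows. □

### 3.2 Hidden Points

Fix a table, a seed, the state at the start of an epoch, and the planted set $U$. The *trace* of the epoch lists, for each round, the value $p$, the restriction of $q$ to $U$, the sign $b$, and the new state. Let $P_U$ be its distribution. For $x\notin U$, let $P_{U,x}$ be the distribution of the same list when $x$ is planted as well and is never suspended. The influences of $x$ are the same functions of the trace in both cases.

LEMMA 2. $\sum_{x\notin U}\mathrm{KL}(P_U\|P_{U,x})\le2\mu^2M(\theta+1)$.

PROOF. We apply the chain rule over rounds. The earlier trace determines the state and the active part of $U$. Hence $p$ and the restriction of $q$ to $U$ have the same conditional law under both distributions. Condition on them too.

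What remains is the pair $o=(b,\text{new state})$, which takes at most $2^{\theta+1}$ values. Under $P_U$, the signs outside $U$ are uniform. Let $f_o(x)=\mathbb E[q(x)\mid o]$ under $P_U$. Planting $x$ multiplies the probability of $o$ by $1+\mu pf_o(x)$. We have $\mathbb E_of_o(x)=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. So the round contributes at most $\mu^2\,\mathbb E_of_o(x)^2$.

Given $o$, the signs outside $U$ have density at most $1/\Pr[o]$. Pinsker's inequality and the superadditivity of divergence from a product measure give $\sum_xf_o(x)^2\le2\ln(1/\Pr[o])$. The expectation of the right side is at most $2(\theta+1)$. □

Lemma 2 limits what the database discovers within an epoch. The next lemma also accounts for what it carries over from earlier epochs. Define
$$\xi=\frac{16M}{\sqrt N}+\frac{32\,\sigma\mu^2M(\theta+1)}{N}+\frac{8\sigma\theta}{n}\,\mathbf 1[R>1].$$

LEMMA 3. *Fix a table, a seed, and a set $K$ of at most $n$ points. Let each point outside $K$ join $W$ independently with probability $\rho$, and run the attack on $K\cup W$. Choose $x$ uniformly from $\Omega\setminus K$, and condition on $x\in W$. Then, for every epoch $e$,*
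$$\mathbb E|Z_e(x)|\le\sqrt M+4\xi,\qquad \mathbb E|Z(x)|\le\sqrt{RM}+4R\xi .$$

PROOF. See the appendix. □

### 3.3 The Lower Bound

PROOF OF THEOREM 2. We first show that, for every choice of $M$,
$$\xi>\Delta/500.\tag{3}$$
Assume otherwise. Since $M\le m_0$, we have $\Delta\le101\sqrt M$, and hence $\sqrt M+4\xi\le2\sqrt M$.

Fix $i$. Let $T'$ be the sibling of $T$ in which $t_i$ is replaced by a copy of another tuple. Run the same analyst, still told $T\cup W$, against $T'$. Let $K$ be the set of the other $n-1$ tuples, and condition on $T'$. Then $t_i$ and $W\cup\{t_i\}$ are distributed exactly as $x$ and $W$ in Lemma 3. The scores are functions of the view, so privacy transfers the bounds of that lemma from $T'$ to $T$. Against $T$, therefore,
$$\Pr[t_i\text{ is suspended in epoch }e]\le 3\cdot\frac{2\sqrt M}{\sigma}+\delta\le0.01,$$
$$\mathbb E|Z(t_i)|\le3(\sqrt{RM}+4R\xi)+2\delta R\sigma .$$

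Each tuple is planted with probability at least $1/2$, so $\mathbb EA\ge0.49n$ in every round. By Lemma 1,
$$\mathbb E\sum_xZ(x)\ge\frac{RM}{4\mu}=\frac{Rn\Delta}{4}.$$

On the other hand, Lemma 3 with $K=T$ shows that the decoys contribute at most $n(\sqrt{RM}+4R\xi)$ to this expectation. Adding the tuples gives
$$\frac{R\Delta}{4}\le4\sqrt{RM}+16R\xi+2\delta R\sigma .$$
The first term is at most $0.04R\Delta$, because $RM\ge(100\mu n)^2$. The second is at most $0.032R\Delta$. The third is at most $0.01R\Delta$ when $\delta\le10^{-5}/n$, because $\Delta\ge2\sqrt M/n$. This contradiction proves (3).

The first term of $\xi$ is at most $\Delta/1000$, since $\mu n\le\sqrt N/16000$. Hence (3) yields
$$\frac{\mu^2M(\theta+1)}{N}+\frac\theta n\,\mathbf 1[R>1]=\Omega\Big(\frac{\sqrt M}{\mu n}\Big).\tag{4}$$

Taking $M=m_0$, so that $R=1$, gives $\theta+1=\Omega(N/(\mu^4n^2))$.

If $N/(n\mu^2)\le m_0$, we may also take $M=\lfloor N/(n\mu^2)\rfloor$. The left side of (4) is then at most $2(\theta+1)/n$, which gives $\theta+1=\Omega(\sqrt{N/n}/\mu^2)$. If $N/(n\mu^2)>m_0$, then $\sqrt{N/n}\ge\mu^2n$, and this second bound follows from the first.

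Substituting $\mu=300E/n$ gives the two terms of $\Phi(E)$. □

### 3.4 Range Queries

Range queries on a few attributes need no state, because the seed can fix one noisy synopsis that serves all of them [21]. With many attributes the situation changes.

THEOREM 3. *There are absolute constants $c,C>0$ with the following property. Let $k\ge1$ and $C2^k\le n\le d/(2k)$. Every $(1,c/n)$-differentially private database that answers $Cn^2$ range queries on $d$ binary attributes with error $c2^{-k}n$ has*
$$\theta+1\ge\frac{c\,d}{k\,n^{2/k}}.$$
*This holds even if each tuple has exactly $k$ attributes equal to 1.*

PROOF. Let the tuples be the indicator vectors of $n$ disjoint random $k$-sets of attributes. Run a single epoch with $\mu=1/2$ and $M=m_0$. Use no decoys, and plant all tuples.

A query is now a vector $q\in\{\pm1\}^d$. It stands for the range query that requires attribute $j$ to be 0 whenever $q(j)=-1$. For a $k$-set $X$, let $\chi_X=\prod_{j\in X}q(j)$ play the role of $q(x)$ in the density, the score and the influence. An active tuple satisfies the query with probability $2^{-k}(1+\mu p)$, and an inactive one with probability $2^{-k}$. In step 2, use $2^ka-n$ in place of $2a-n$.

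The error term in the proof of (2) becomes $(2^kE+\sqrt{2^{k+1}n})/(\mu n)$, with $E=c2^{-k}n$. This is at most $0.01$ for suitable $c,C$. So Lemma 1 holds, with its third claim summed over the $k$-sets disjoint from the active ones.

In Lemma 2, let the trace include all attributes of planted tuples, and let $X$ range over the $k$-sets disjoint from them. The numbers $f_o(X)$ are degree-$k$ Fourier coefficients of a density bounded by $1/\Pr[o]$. For $s\ge2$, hypercontractivity [12, Chapter 9] gives
$$\sum_Xf_o(X)^2\le(s-1)^k\Pr[o]^{-2/s}.$$
With $s=\theta+2$, Jensen's inequality bounds the expectation of the right side by $4(\theta+1)^k$. The sum of divergences is therefore at most $4\mu^2M(\theta+1)^k$.

A removed tuple is uniform among $\mathcal N\ge(d/2k)^k$ sets. Step 1 of the appendix and one application of (1) give the bounds of Lemma 3 for that tuple, with
$$\xi=\frac{2M}{\sqrt{\mathcal N}}+\frac{8\sigma\mu^2M(\theta+1)^k}{\mathcal N}.$$
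The proof of (3) applies unchanged. Here $M=\Theta(n^2)$ and $\sigma,\Delta=\Theta(n)$. So either $\mathcal N=O(n^2)$ or $(\theta+1)^k=\Omega(\mathcal N/n^2)$. The former implies the latter, and taking $k$-th roots finishes the proof. □

## 4. THE CASCADE APPROACH

THEOREM 4. *Let $n\le N$, $m\ge2$ and $0<\epsilon\le1$. There is $\Lambda=2^{O(\sqrt{\log m})}(\epsilon^{-1}\log N)^{O(1)}$ such that, for every $E$ with $\Lambda\sqrt n\le E\le n$, some $\epsilon$-differentially private database answers $m$ queries with error $E$ using at most $\Lambda\Phi(E)$ bits of state. If $m\le E^2/\Lambda$, no state is needed.*

The database synthesizes its answers from small secret summaries, called *panels*. A panel wears out as the analyst learns about it, and training a replacement on the table would spend privacy. We therefore arrange the panels in a cascade. Each is trained by the one above it, and only the first is trained by the table.

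Let $C$ be a large constant, and set
$$\ell=\lceil\sqrt{\log_2m}\,\rceil,\quad \lambda=\lceil C\ln(mN)\rceil,\quad \gamma=\frac{E}{2^{\ell+4}n},\quad \eta=\frac\lambda\gamma,\quad w=\Big\lceil\frac{8\lambda}{\epsilon}\Big\rceil,$$
$$D=1+\frac{2\lambda N}{\epsilon n},\qquad N'=\lceil16D\ln(1/\gamma)\rceil .$$
Let $\kappa$ be as in Section 2, large enough for $N'$ experts and any horizon up to $n^2$. Set
$$J=\min\Big\{\Big\lfloor\frac{\epsilon n^2}{32w\eta^2}\Big\rfloor,\Big\lceil\frac{\kappa N}{n\gamma^2}\Big\rceil\Big\},\qquad B=2^\ell J,\qquad r=\big\lceil\eta\sqrt{8B(\lambda+1)}\,\big\rceil .$$
For a sufficiently large $\Lambda$ of the stated form, $E\ge\Lambda\sqrt n$ ensures $J\ge\kappa/\gamma^2$.

### 4.1 Panels

Let $h(x)$ be the number of tuples equal to $x$. The seed contains independent Laplace variables of scale $4/\epsilon$, one per point. Adding them to $h$ gives an $(\epsilon/2)$-differentially private histogram $\hat h$. Let $\nu$ be the distribution on $\Omega$ proportional to $\max\{\hat h(x),0\}+\lambda/\epsilon$. If $|\hat h(x)-h(x)|\le\lambda/\epsilon$ for all $x$, then
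$$h(x)/n\le D\,\nu(x)\quad\text{for all }x.\tag{5}$$
The distribution $\nu$ can be recomputed from $T$ and the seed, so it is not stored.

DEFINITION 4 (MEMBER / PANEL). A *member* draws $N'$ independent points from $\nu$, and runs the learner of Section 2 on them as experts, with horizon $J$. Its points and coins are read from its own part of the seed. A *panel* consists of $r$ independent members. Its *estimate* for $q$ is the fraction of members whose currently named point satisfies $q$. To *update* the panel with $(q,y)$, where $y=\pm1$, give every member the loss vector $1-q(x)$ if $y=+1$, and $q(x)$ if $y=-1$. □

Levels $1,\dots,\ell$ each hold one panel. Let $f_j(q)$ be the current estimate at level $j$. Level 0 is the table:
$$f_0(q)=\frac1n\sum_xq(x)\big(h(x)+wY(x)\big).$$
Here the $Y(x)$ are independent integers in the seed, with $\Pr[Y(x)=i]$ proportional to $e^{-\lambda|i|}$. They are all zero with high probability. Their purpose, following Zou [22], is to obtain pure privacy.

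### 4.2 Query Processing

Each level $j\ge1$ has a *test*, which is a variant of the sparse vector technique [5]. A test operates in *runs*. Each run has its own standard exponential variable $\Gamma$. On input $u$, the test takes a fresh standard exponential variable $X$, and raises an *alarm* if $X\le\Gamma e^{\eta u}$. An alarm ends the run, and the next input begins a new one. All these variables are read from the seed.

Define $\alpha_j=16\gamma(2^j-1)$. Figure 1 gives the algorithm.

```
Algorithm Process(q)
1.  for j = 1 to ℓ
2.    repeat
3.      for y = +1, −1, stopping at the first alarm:
          give test j the input  y·(f_{j−1}(q) − f_j(q)) − α_{j−1} − 15γ
4.      if sign y raised an alarm
5.        update the panel at level j with (q, y)
6.        if j > 1, charge the panel at level j−1
7.        if the panel at level j has had J updates, halt
8.    until neither sign raises an alarm
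9.  a = n·(f_ℓ(q) + Gaussian noise of standard deviation 1/η)
10. charge the panel at level ℓ
11. replace every panel charged at least B times by a fresh one
12. return a
```
*Figure 1: Query processing. After halting, the database answers 0 to every query.*

LEMMA 4. *In every execution, test 1 has at most $4J$ runs. Each panel takes part in at most $4B$ runs and answers in total.*

PROOF. Let $A_j$ be the number of alarms of test $j$, and put $A_{\ell+1}=m$. Level $j$ uses at most $1+A_{j+1}/B$ panels, each updated at most $J$ times. So $A_j\le J+2^{-\ell}A_{j+1}$. It follows that $A_1\le2J+m2^{-\ell^2}\le2J+1$, which gives the first claim.

A panel at level $j$ takes part in at most $J+1$ runs of test $j$. It is charged fewer than $B$ times before its last query, and at most $J$ times during that query. So it takes part in at most $B+J+1$ runs of test $j+1$ or answers. The sum is at most $4B$. □

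### 4.3 Privacy

Fix the analyst's coins and $\hat h$. The *transcript* consists of the queries, all test outcomes, and the answers. It determines every update and replacement. Given the transcript, the points named by a member depend only on that member's part of the seed.

LEMMA 5. *Suppose that, for each fixed transcript, the test inputs and the values $f_\ell(q)$ in line 9 are affine functions of a real parameter $s$, with slopes at most $\zeta$ in absolute value. Suppose that at most $k$ runs and answers depend on $s$. Then the density $F(s)$ of the transcript satisfies, for all $a\ge1$,*
$$F(1)^a\le e^{k\eta^2\zeta^2a(a-1)}\,F(0)^{a-1}F(a).$$

PROOF. Consider a run with inputs $u_1,u_2,\dots$, and put $G_t=1+\sum_{i\le t}e^{\eta u_i}$. It has no alarm through step $t$ with probability $\mathbb E\,e^{-\Gamma(G_t-1)}=1/G_t$. Hence its first alarm is at step $t$ with probability $e^{\eta u_t}/(G_{t-1}G_t)$.

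The second derivative of $\ln G_t$ in $s$ is the variance of a quantity bounded by $\eta\zeta$. So the log-probability of any outcome of a run has second derivative at least $-2\eta^2\zeta^2$. The same bound holds for the log-density of a Gaussian answer. The density of the transcript is the product of these factors. Therefore $\ln F(s)+k\eta^2\zeta^2s^2$ is convex. Comparing its values at $0$, $1$ and $a$ gives the claim. □

We apply the lemma first to the table, and then to the members of a panel.

LEMMA 6. *The database is $\epsilon$-differentially private.*

PROOF. Fix $\hat h$ and the randomness of all members. For a fixed transcript, let $F(z)$ be its density when a vector $z\in\mathbb R^\Omega$ replaces $h+wY$ in $f_0$. Let $\bar F(z)=\mathbb E_YF(z+wY)$, and let $\mathbf e$ be a coordinate vector or its negative. The distribution of $Y$ gives $\bar F(z+w\mathbf e)\le e^\lambda\bar F(z)$.

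Apply Lemma 5 along $\mathbf e$, with $k=4J$, $\zeta=1/n$ and $a=w$. Since $4J\eta^2w/n^2\le\epsilon/8$,
$$F(z+\mathbf e)\le e^{\epsilon/8}F(z)^{1-1/w}F(z+w\mathbf e)^{1/w}.$$
Average over $Y$ and use Hölder's inequality:
$$\bar F(z+\mathbf e)\le e^{\epsilon/8+\lambda/w}\bar F(z)\le e^{\epsilon/4}\bar F(z).$$
The histograms of siblings differ by two such steps. So the transcript is $(\epsilon/2)$-differentially private given $\hat h$, and $\hat h$ costs another $\epsilon/2$. □

LEMMA 7. *Fix $T$, $\hat h$, $Y$, and the randomness of all members. If the randomness of one member is changed, the two transcript distributions are $(1,\delta_0)$-indistinguishable in both directions, where $\delta_0=e^{-\lambda/2}$.*

PROOF. Let $x$ and $x'$ be the points currently named by the two versions of the member. Consider the process in which the member contributes $(1-s)q(x)+s\,q(x')$ to its panel's sum. For every real $s$, this defines a transcript distribution $F(s)$, and Lemma 4 remains valid.

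Apply Lemma 5 with $k=4B$, $\zeta=1/r$ and $a=\lambda+1$. Integrating over transcripts gives $\int F(1)^aF(0)^{1-a}\le e^{\lambda/2}$. By Markov's inequality, the ratio $F(1)/F(0)$ exceeds $e$ with probability at most $e^{-\lambda/2}$ under $F(1)$. The other direction is symmetric. □

### 4.4 Accuracy

With probability $1-O(Ne^{-\lambda/4})$, inequality (5) holds and $Y=0$. Fix such $\hat h$ and $Y$.

Call the remaining noise *good* if all variables $\Gamma$ and $X$ lie in $[e^{-\lambda/2},e^{\lambda/2}]$, and every Gaussian noise in line 9 is at most $\gamma$ in absolute value. At most $(mN)^{O(1)}$ variables are involved. So the noise fails to be good with probability $\beta\le(mN)^{O(1)}e^{-\lambda/2}$.

Under good noise, an alarm implies that the input was at least $-\gamma$, and silence implies that it was at most $\gamma$. By induction on $j$, when the loop of level $j$ ends,
$$|f_j(q)-q(T)/n|\le2\alpha_{j-1}+16\gamma=\alpha_j .$$
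Unless the database halts, every answer thus has error at most $n(\alpha_\ell+\gamma)\le E$. Furthermore, just before each update $(q,y)$ at level $j$,
$$y\,\big(q(T)/n-f_j(q)\big)\ge14\gamma .\tag{6}$$

It remains to show that halting is unlikely. The difficulty is that the updates depend on the members, while Theorem 1 needs a loss sequence fixed in advance. Lemma 7 removes this dependence only up to a constant factor in probability. We compensate by giving each member enough points that its best one outperforms a typical tuple by that factor.

LEMMA 8. *Any given panel receives $J$ updates with probability at most $(4\delta_0+3\beta)/\gamma$.*

PROOF. Let $\mathcal F$ be this event, which is determined by the transcript. On $\mathcal F$, let $(q_t,y_t)_{t\le J}$ be the updates, and define
$$g(x)=\frac1J\sum_ty_tq_t(x),\qquad \bar g=\frac1n\sum_{i}g(t_i).$$
Let $p_u$ be the fraction of tuples with $g(t_i)\ge u$. For a member that names $x_t$ before update $t$, define its *gain* as $\mathcal G=\frac1J\sum_ty_tq_t(x_t)\in[-1,1]$.

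First consider a fresh member, independent of the transcript, which is fed the same updates. By (5), one of its points has $g\ge u$ with probability at least $1-\exp(-p_uN'/D)$. Given its points, its regret is at most $\gamma J$ with probability at least $1-\gamma$. If both events occur, then $\mathcal G+\gamma\ge u$. Recall that $N'/D\ge16\ln(1/\gamma)\ge16$. Hence, for each fixed transcript in $\mathcal F$:

- if $p_u\le1/8$, then $\Pr[\mathcal G+\gamma\ge u]\ge3p_u$;
- if $p_u>1/8$, then $\Pr[\mathcal G+\gamma<u]\le2\gamma$.

Now consider an actual member. By Lemma 7, the pair (its randomness, the transcript) is $(1,\delta_0)$-indistinguishable from the pair (fresh randomness, the transcript). Apply this to the two cases separately, and add:
$$\Pr[\mathcal F\text{ and }\mathcal G+\gamma\ge u]\ge\mathbb E[\mathbf 1_{\mathcal F}(p_u-6\gamma)]-2\delta_0 .$$
Integrate over $u\in[-1,1]$, using $\int p_u\,du=\bar g+1$:
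$$\mathbb E[\mathbf 1_{\mathcal F}(\mathcal G-\bar g)]\ge-13\gamma\Pr[\mathcal F]-4\delta_0 .$$
The same inequality then holds for the average gain of the panel's members.

By (6), on $\mathcal F$ with good noise, that average is at most $\bar g-14\gamma$. It is never more than $\bar g+2$. So the left side, averaged over members, is at most $-14\gamma\Pr[\mathcal F]+3\beta$. Comparing the two bounds proves the lemma. □

### 4.5 Size of the State

PROOF OF THEOREM 4. Privacy is Lemma 6. At most $\ell(m+1)$ panels are ever used, and $1/\gamma\le(mN)^{O(1)}$. For large $C$, Lemma 8 and a union bound show that all answers have error at most $E$ with probability at least $0.99$.

The state consists of the memories of $\ell r$ learners and $O(\ell)$ counters. The counters record the updates and charges, and locate the current panels and runs in the seed. Put $\alpha=E/n$, and ignore factors of the form allowed in $\Lambda$. Then $r$ is $\sqrt J/\alpha$, $N'$ is $N/n$, and $J$ is $\min\{E^2,N/(n\alpha^2)\}$. Up to such factors, the number of bits is
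$$\frac{\sqrt J}{\alpha}\Big(1+\frac{N}{n\alpha^2J}\Big)=O\Big(\frac{\sqrt{N/n}}{\alpha^2}+\frac{N}{n\alpha^3E}\Big)=O(\Phi(E)).$$

Finally, suppose that $m\le E^2/\Lambda$, so that $m\eta^2w/n^2\le\epsilon/8$. Then answer each query by $n$ times the sum of $f_0(q)$ and Gaussian noise of standard deviation $1/\eta$. This needs no state, and has error at most $E$ when $Y=0$ and the noise is good. The proofs of Lemmas 5 and 6 apply with $k=m$. □

## 5. RELATED WORK

The closest earlier result is due to Dwork, Naor and Vadhan [6], who showed that stateless mechanisms can answer only $\tilde O(n^2)$ queries. Theorem 2 shows that this barrier persists for states of up to $\Omega(N/n^2)$ bits, at error a small constant times $n\le\sqrt N$. It does so even when all answers share a secret seed. Xiao and Tao [20] bounded the number of queries answerable with independent Laplace noise, and studied the effect of limited memory experimentally.

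The mechanisms of [8, 9, 14] pass the barrier by combining an online learner with the sparse vector technique. Each level of our cascade follows that design. For arbitrary predicates, their states hold a weight per point, or entire past queries.

Ullman [19], Hardt and Ullman [10], and Steinke and Ullman [17] proved related barriers for time-bounded mechanisms, by hiding fingerprinting codes [2, 18] in the queries. Our scores and suspensions follow interactive fingerprinting codes [17]. The hiding in Lemma 2 is an adaptation of Shamir's hide-and-seek argument [15].

Dinur, Stemmer, Woodruff and Zhou [3], and Epasto, Lyu and Manurangsi [7], proved space lower bounds for private algorithms that must summarize the *data*. In our model the data is always available, and the cost lies in remembering the *queries*.

Memory bounds for prediction with experts were initiated by Srinivas et al. [16]. We use the learner of Peng and Rubinstein [13] as a black box. Their lower bound for adaptive adversaries also penalizes recently used experts in epochs, and has to control information carried between epochs. They use a direct product theorem for that purpose, whereas we use the random set $L$.

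Protecting copies of a randomized algorithm by differential privacy is due to Hassidim et al. [11], building on the generalization property of privacy [1]. It is discussed for experts in [13]. The combination of a curvature bound with a rare perturbation of the histogram, used in Lemma 6, is due to Zou [22], who applied it to offline query release.

## 6. CONCLUSIONS

Beyond $O(E^2)$ adaptive count queries with arbitrary predicates, the state of a private database is $\Phi(E)$ up to a factor $\Lambda$, for errors between $\Lambda\sqrt n$ and $c\min\{n,\sqrt N\}$. In this range, pure and approximate differential privacy need essentially the same state.

Several questions remain. First, Theorem 4 also covers errors above $\sqrt N$, but we do not prove a matching lower bound there. Second, the factor $2^{O(\sqrt{\log m})}$ arises because the error doubles at each level of the cascade, and it may be avoidable. Third, our database uses a long read-only seed, and we have not studied how short the seed can be. Finally, the optimal state for non-adaptive analysts, and for range queries on many attributes, is open.

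## Appendix: Proof of Lemma 3

Fix an epoch $e$. Let $V(x)$ be the sum of $|v(x)|$ over the rounds of this epoch in which $x$ is active.

**Step 1: Reduction to influences.** Call such a round *early* if the partial sum defining $V(x)$, including that round, is at most $\sigma$. Call it *late* otherwise. This is determined before the round is played. Write
$$Z_e(x)=\sum_{\text{early}}\big(z(x)-v(x)\big)+\sum_{\text{early}}v(x)+\sum_{\text{late}}z(x).$$

By Lemma 1, the terms of the first sum are martingale differences of conditional variance at most 1. Their sum has expected absolute value at most $\sqrt M$ over one epoch, and at most $\sqrt{RM}$ over all epochs.

The second sum has absolute value at most $\min\{V(x),\sigma\}$. The third is zero unless $V(x)>\sigma$. By the suspension rule, its absolute value is at most $2\sigma+2\le3\sigma$.

It therefore suffices to prove that
$$\frac1{|\Omega\setminus K|}\sum_{x\notin K}\mathbb E\big[\min\{V(x),\sigma\}\mid x\in W\big]\le\xi.\tag{7}$$

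**Step 2: Information carried into the epoch.** Let $S$ be the state at the start of the epoch. Let $W_x$ indicate whether $x\in W$. The set $L$ of this epoch is independent of $(S,W)$.

For a uniformly random ordering $x_1,\dots,x_N$ of $\Omega$, let $I_j$ be the expectation of the mutual information $I(S;W_{x_j}\mid W_{x_1},\dots,W_{x_{j-1}})$. The chain rule gives $\sum_jI_j\le\theta$. Since $L$ is a random set of uniformly random size,
$$\mathbb E_L\sum_{x\in L}I\big(S;W_x\mid W_{L\setminus\{x\}}\big)=\frac1N\sum_jj\,I_j\le\theta .$$

Fix $L$, a point $x\in L\setminus K$, and the values $W_{L\setminus\{x\}}$. Let $\pi_0$ and $\pi_1$ be the laws of $S$ given $W_x=0$ and $W_x=1$. Put $\bar\pi=(1-\rho)\pi_0+\rho\pi_1$. As $\rho\le1/2$, the mutual information under this conditioning is
$$(1-\rho)\mathrm{KL}(\pi_0\|\bar\pi)+\rho\,\mathrm{KL}(\pi_1\|\bar\pi)\ge\rho\big(H^2(\pi_0,\bar\pi)+H^2(\pi_1,\bar\pi)\big)\ge\frac\rho2H^2(\pi_0,\pi_1).$$
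Consequently,
$$\mathbb E\sum_{x\in L\setminus K}H^2(\pi_0,\pi_1)\le\frac{2\theta}{\rho}.\tag{8}$$
In the first epoch $S$ is fixed, and the left side is 0.

**Step 3: Change of measure.** If $x\notin L$, then $V(x)=0$. Otherwise, keep the conditioning of Step 2. It determines $U_0=U\setminus\{x\}$. Let $F_x$ be the minimum of $\sigma$ and the sum of $|v(x)|$ over all $M$ rounds. This is a function of $S$ and the trace.

Given $x\in W$ and $S$, the epoch can be coupled with $P_{U_0,x}$ so that the two agree until $x$ is suspended. Under this coupling, $\min\{V(x),\sigma\}\le F_x$. Apply (1) to the initial state, and then to the trace:
$$\mathbb E_{S\sim\pi_1}\mathbb E_{P_{U_0,x}}F_x\le2\sigma H^2(\pi_0,\pi_1)+4\,\mathbb E_{S\sim\pi_0}\Big[\mathbb E_{P_{U_0}}F_x+\sigma\,\mathrm{KL}(P_{U_0}\|P_{U_0,x})\Big].$$

The last expectation describes the attack conditioned on $x\notin W$, in which case $U=U_0$. That event has probability at least $1/2$. We may therefore remove the conditioning, at the cost of a factor 2 and the indicator of $x\notin W$.

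For every fixed $S$ and $U$, the third claim of Lemma 1 and the Cauchy–Schwarz inequality give $\sum_{x\notin U}F_x\le M\sqrt N$. Together with Lemma 2,
$$\sum_{x\notin U}\Big[\mathbb E_{P_U}F_x+\sigma\,\mathrm{KL}(P_U\|P_{U,x})\Big]\le M\sqrt N+2\sigma\mu^2M(\theta+1).$$
Now sum over $x$ and use (8). The sum in (7) is at most
$$\frac{4\sigma\theta}{\rho}\,\mathbf 1[e>1]+8M\sqrt N+16\sigma\mu^2M(\theta+1).$$
Dividing by $|\Omega\setminus K|\ge N/2$ and substituting $\rho=n/N$ proves (7). □
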